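# Generic Linear Convergence for Bilevel Optimization with Non-convex Followers, and Beyond Tight Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-Level Optimization (BLO) with a non-convex follower is often approximated by unrolling $K$ gradient steps. Liu, Liu, Zeng and Zhang showed that Initialization Auxiliary and Pessimistic Trajectory Truncation (IAPTT) make this approximation consistent. Their theorem gives no rate, and it requires that replacing the follower's optimality by stationarity leave the optimal value unchanged. In this work, we address both limitations. First, for definable data, including semi-algebraic and real-analytic data, we prove that the unmodified IAPTT approximation converges **linearly** for almost every choice of linear terms and weight decay. No convexity, Polyak–Łojasiewicz or Morse condition is imposed on the follower's objective. If the weight decay is fixed, the generic rate is $K^{-2}$, and this is sharp. Second, we add a multiscale probing term that **removes the tightness assumption**. The resulting approximation converges on every instance. For generic definable data with a Lipschitz leader objective, its error is $O((\log K/K)^{2/m})$, where $m$ is the follower's dimension. We prove a lower bound that matches this rate up to the logarithm.

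## 1 Introduction

Bi-Level Optimization (BLO) describes learning tasks, such as hyperparameter selection and meta-learning, in which an Upper-Level (UL) decision is judged through the solution of a Lower-Level (LL) problem. Gradient methods usually replace that solution by a finite trajectory. A basic question is how long the trajectory must be for the approximate problem to have nearly the right optimal value and solutions. We study this question for non-convex LL problems.

**Explicit Gradient Methods for BLOs.** The error of unrolling decays geometrically when the LL problem is strongly convex or its update is a contraction [3, 4]. For non-convex followers, Liu et al. [1] optimize the initial point and minimize the worst UL value along the trajectory. Their main theorem [1, Theorem 3.1] proves convergence of optimal values and global minimizers, provided that every solution of the stationarity relaxation is bilevel feasible. The extension [2] covers further dynamics and is also asymptotic. Zhang and Razaviyayn [5] bound the cost of finding stationary points of an unrolled surrogate, and transfer the guarantee to the exact objective under strong convexity.

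**Structural Conditions on the Follower.** Quantitative results are available under global or local Polyak–Łojasiewicz (PL) conditions [6, 7]. Bolte et al. [8] work under a parametric Morse condition, and show that functions satisfying it are not dense. Zhang et al. [9] obtain a stationarity rate after replacing LL optimality by second-order stationarity.

**Value-Function and Discretization Approaches.** Global LL optimality can be enforced asymptotically by smoothing the value function [10], by semidefinite hierarchies for polynomial data [11], or by sampling the LL domain [12]. Classical discretization rates in semi-infinite programming [13] rely on constraint qualifications. These fail here, because the constraint expressing LL optimality has no strictly feasible point.

**Generic Properties of Optimization Problems.** Semi-algebraic programs with a generic linear term have quadratic growth and an active manifold [14, 15]. Allende and Still [16] study the generic structure of the KKT reformulation of smooth BLOs. Our analysis uses ideas from this literature and from the study of near-critical values and trajectory lengths [17, 18, 19].

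### 1.1 Our Motivations and Contributions

The proof in [1] rests on an $O(K^{-1/2})$ residual bound valid for all trajectories. A bound of that kind cannot be linear, since degenerate LL stationary points can survive all small perturbations (Section 4.1). We instead count how many steps a trajectory can spend *below the optimal UL value*, which is what pessimistic truncation measures. Our contributions are as follows.

- We prove, to our knowledge, the first convergence rates for the IAPTT approximation with non-convex followers. For definable data, the rate is linear when the linear terms and the weight decay are generic. It is $O(K^{-2})$ when only the linear terms are generic, and $O(K^{-1})$ when only the follower's linear term is. The bounds also cover inexact minimizers.
- We show that these orders cannot be improved, and that without definability there is no rate, even generically.
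- We introduce multiscale probing and obtain both conclusions of [1, Theorem 3.1] without its tightness assumption. We determine the optimal generic rate up to a logarithm, and recover the linear rate whenever the relaxation is tight near the solution.

## 2 The Proposed Algorithmic Framework

Let $\mathcal X\subset\mathbb R^n$, $\mathcal Y\subset\mathbb R^m$ and $\mathcal W=\mathcal X\times\mathcal Y$. We write $w=(x,y)$ and denote closed balls by $\mathbb B_r(\cdot)$. Given objectives $F,f$ and a parameter $p=(a,b,c)\in\mathbb R^{n+m}\times\mathbb R^m\times\mathbb R$, set
$$F_a(w)=F(w)+\langle a,w\rangle,\qquad f_{b,c}(x,y)=f(x,y)-\langle b,y\rangle+\tfrac c2\|y\|^2 .$$
Thus $a=(a_1,a_2)$ and $b$ are linear terms, and $c$ is a weight decay. We consider the BLO problem
$$V(p):=\min\{F_a(x,y): x\in\mathcal X,\ y\in\mathcal S_{b,c}(x)\},\qquad \mathcal S_{b,c}(x):=\operatorname*{argmin}_{y\in\mathcal Y}f_{b,c}(x,y). \tag{1}$$
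Its stationarity relaxation is
$$\hat V(p):=\min\{F_a(x,y): (x,y)\in\mathcal W,\ 0\in\nabla_yf_{b,c}(x,y)+\mathcal N_{\mathcal Y}(y)\}, \tag{2}$$
where $\mathcal N_{\mathcal Y}$ is the normal cone. We always have $\hat V(p)\le V(p)$, and we call the relaxation *tight* if equality holds. Assumption 3.1(5) of [1] implies tightness.

Throughout, $D>0$ is an upper bound on the diameter of $\mathcal Y$. The number $L>0$ is a Lipschitz constant of $\nabla_yf_{b,c}(x,\cdot)$ on $\mathcal Y$, valid for all $x\in\mathcal X$.

### 2.1 Initialization Auxiliary and Pessimistic Trajectory Truncation

For step sizes $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,2/L)$, let
$$y_0=z,\qquad y_{k+1}=\mathtt{Proj}_{\mathcal Y}\big(y_k-\alpha_k\nabla_yf_{b,c}(x,y_k)\big). \tag{3}$$
The IAPTT approximation of [1] minimizes, over $(x,z)\in\mathcal W$, the function
$$\varphi_K(x,z):=\max_{1\le k\le K}F_a\big(x,y_k(x,z)\big).$$
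Stationary points are fixed by (3). Hence $\min\varphi_K\le\hat V(p)$, as observed in [1, Lemma 3.2]. In particular, $\min\varphi_K$ cannot converge to $V(p)$ unless the relaxation is tight.

### 2.2 Multiscale Probing

To reject stationary points that are not LL solutions, we compare $z$ with points on grids centered at $z$. Polling on such grids is familiar from direct search [20]. For $K\ge2$, put
$$J=\lceil2\log_2K\rceil,\qquad N=\lceil(K/J)^{1/m}\rceil,\qquad \lambda_K=4^JN^2,$$
$$\Xi_K=\big\{2^{-j}D\,i/N:\ 0\le j\le J,\ i\in\{-N,\dots,N\}^m\big\}.$$

> **Algorithm 1. IAPTT with Multiscale Probing: objective at $(x,z)$**
>
> 1. Compute $y_0,\dots,y_K$ by (3).
> 2. For each $\xi\in\Xi_K$, set $u_\xi=\mathtt{Proj}_{\mathcal Y}(z+\xi)$ and $u_\xi^+=\mathtt{Proj}_{\mathcal Y}\big(u_\xi-L^{-1}\nabla_yf_{b,c}(x,u_\xi)\big)$.
> 3. Set $G_K(x,z)=f_{b,c}(x,z)-\min_{\xi\in\Xi_K}f_{b,c}(x,u_\xi^+)$.
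> 4. Return $\psi_K(x,z)=\max_{0\le k\le K}F_a(x,y_k)+\lambda_KG_K(x,z)$.

For fixed $m$, this takes $O(K)$ evaluations of $f$ and $\nabla_yf$. Since $0\in\Xi_K$, we have $G_K\ge0$ and $\psi_K\ge\varphi_K$. At a feasible point of (1), the trajectory is constant and $G_K=0$. Therefore $\min\psi_K\le V(p)$.

## 3 Theoretical Investigations

We first analyze $\varphi_K$ and then $\psi_K$. All proofs are given in the Appendix.

### 3.1 Convergence Rates of IAPTT for BLO with Non-convex Followers

**Assumption 3.1.** The following hold throughout.

1. $\mathcal X$ and $\mathcal Y$ are nonempty and compact, and $\mathcal Y$ is convex.
2. $F$, $f$ and $\nabla_yf$ are continuous, and $\nabla_yf(x,\cdot)$ is $L_f$-Lipschitz on $\mathcal Y$ for all $x\in\mathcal X$.

These conditions follow from Assumption 3.1(1)–(3) of [1]. They ensure that all the minima above are attained. For rates we need one more condition.

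**Assumption 3.2.** The sets $\mathcal X,\mathcal Y$ and the restrictions of $F,f,\nabla_yf$ to $\mathcal W$ are definable in a common o-minimal expansion of the real field.

This covers semi-algebraic data, and real-analytic functions on compact semi-algebraic sets [21, 22]. In particular, it covers cross-entropy losses of networks with sigmoid, tanh or softplus activations. A property holds for *generic* parameters if it holds outside a definable set of lower dimension. Such a set is nowhere dense and has measure zero. None of our exceptional sets depends on the step sizes.

Let $s_k=\|y_k-y_{k-1}\|$. The first lemma limits the number of steps of a given length inside a ball. It is a discrete, constrained form of the argument in [17, 18]; see also [19].

**Lemma 3.1.** Under Assumption 3.2, for each $p$ there is $C_0$ such that, for all $(x,z)\in\mathcal W$, $u\in\mathbb R^m$ and $r,\delta>0$,
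$$\#\{k\ge1:\ y_k\in\mathbb B_r(u),\ \delta/2<s_k\le\delta\}\le C_0(1+r/\delta).$$

Each iterate is exactly stationary for a modified value of $b$. We can therefore locate it through the dependence of the optimal value on $p$. The next lemma is a version of the growth properties in [14, 15] that allows the constraint to be perturbed.

**Lemma 3.2.** Let $U$ be $V$ or $\hat V$, and suppose that $U$ is $C^2$ near $p$. Then the corresponding problem has the unique solution $w^*=\nabla_aU(p)$. For sufficiently small $r>0$, put
$$\Sigma_r=\{\nabla_aU(a+h,b,c):\|h\|\le r\}.$$
There are $\mu,\kappa>0$ such that, for every $(b',c')$ and every $w$ feasible for that problem with LL parameters $(b',c')$,
$$F_a(w)\ge U(p)+\mu\big(\|w-w^*\|^2+\operatorname{dist}(w,\Sigma_r)\big)-\kappa\|(b'-b,c'-c)\|. \tag{4}$$
If only $U(\cdot,\cdot,c)$ is $C^2$ near $(a,b)$, the same conclusions hold for $c'=c$. If only $U(a,\cdot,c)$ is $C^1$ near $b$, then (4) holds for $c'=c$ without the term containing $\mu$.

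By (4), slow iterates with a low UL value lie close to $\Sigma_r$. Since $x$ is fixed along a trajectory, the remaining danger is that $\Sigma_r$ extends in a direction in which only $y$ changes. Our key lemma shows that a generic weight decay prevents this. Its proof uses a Hamilton–Jacobi equation for $\hat V$ in which $c$ plays the role of time.

**Lemma 3.3.** Under Assumption 3.2, for generic $p$, the function $U=\hat V$ is $C^3$ near $p$, and there are $r,H>0$ such that
$$\|y-y'\|\le H\|x-x'\|\qquad\text{for all }(x,y),(x',y')\in\Sigma_r .$$

Together, the three lemmas give our main result.

**Theorem 3.1.** Suppose that Assumptions 3.1 and 3.2 hold.

1. For generic $p$, problem (2) has a unique solution $w^*=(x^*,y^*)$. There are $\mu,C>0$ and $\rho\in(0,1)$ such that, for all $K\ge1$ and $(x,z)\in\mathcal W$,
$$\varphi_K(x,z)\ge\hat V(p)+\mu\min_{1\le k\le K}\|(x,y_k)-w^*\|^2-C\rho^K. \tag{5}$$
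2. For every $c$ and generic $(a,b)$, the same holds with $K^{-2}$ in place of $\rho^K$.
3. For every $(a,c)$ and generic $b$, there is $C$ such that $\varphi_K\ge\hat V(p)-C/K$ for all $K\ge1$.

If the relaxation is tight, as assumed in [1], then $w^*$ is the unique solution of (1). In case 1, every $(x_K,z_K)$ with $\varphi_K(x_K,z_K)\le\min\varphi_K+\tau$ then satisfies
$$0\le V(p)-\min\varphi_K\le C\rho^K,\qquad \|x_K-x^*\|^2\le(C\rho^K+\tau)/\mu .$$
Thus $O(\log(1/\epsilon))$ inner steps give approximation error $\epsilon$, as they do for strongly convex followers.

### 3.2 Theoretical Findings for BLO without Tightness

The probes certify LL optimality up to a small *quadratic* term. Such a term is a small change of $(b,c)$, which Lemma 3.2 can absorb.

**Lemma 3.4.** Let $\eta_K=mL/N^2$. For all $(x,z)\in\mathcal W$ and $v\in\mathcal Y$,
$$f_{b,c}(x,z)-f_{b,c}(x,v)\le G_K(x,z)+\eta_K\big(\|v-z\|^2+4^{-J}D^2\big).$$

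**Theorem 3.2.** Under Assumption 3.1 alone, the following holds for every $p$.

1. We have $\min\psi_K\to V(p)$, and every limit point of a sequence $(x_K,z_K)\in\operatorname{argmin}\psi_K$ solves (1).

Under Assumption 3.2 as well, for almost every $p$, problem (1) has a unique solution $w^*=(x^*,y^*)$ and the following hold.

2. If $F(x,\cdot)$ is Lipschitz on $\mathcal Y$ uniformly in $x$, there are $\mu,C>0$ such that, for all $K\ge2$ and $(x,z)\in\mathcal W$,
$$\psi_K(x,z)\ge V(p)+\mu\|x-x^*\|^2-C\Big(\frac{\log K}{K}\Big)^{2/m}. \tag{6}$$
3. If $w^*$ is a local minimizer of (2), then (6) holds with error term $C\rho^K$ for some $\rho\in(0,1)$.

The condition in part 3 follows from tightness, but it does not restrict distant stationary points. For example, it holds if $\mathcal S_{b,c}(x^*)=\{y^*\}$ and $f_{b,c}(x,\cdot)$ is convex on a fixed set $\mathcal Y\cap\mathbb B_r(y^*)$ for all $x$ near $x^*$. Indeed, this set contains $\mathcal S_{b,c}(x)$ when $x$ is close to $x^*$, so every stationary point in it is an LL solution.

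We next show that the exponent in (6) is optimal. Fix $\mathcal X,\mathcal Y,F$ and $L_f$. A *$K$-query relaxation* is a deterministic procedure, with Borel query and output rules, that works as follows. On input $(p,x,z)$, it evaluates $(f,\nabla f)$ at no more than $K$ adaptively chosen points $(x,u)$ and returns a number $\Phi_K(x,z)$. For every $C^1$ function $f$ satisfying Assumption 3.1, it must obey
$$\Phi_K(x,z)\le F_a(x,z)\qquad\text{whenever }z\in\mathcal S_{b,c}(x).$$
Both $\varphi_K$ and $\psi_K$ are of this type, with $O(K)$ queries.

**Theorem 3.3.** For every $m\ge1$, there are convex compact semi-algebraic sets $\mathcal X\subset\mathbb R^{m+2}$ and $\mathcal Y\subset\mathbb R^m$ and a Lipschitz semi-algebraic $F$ with the following property. For every sequence of $K$-query relaxations with $L_f=9$, there is a semi-algebraic $C^1$ function $f$ satisfying Assumption 3.1 such that
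$$\limsup_{K\to\infty}K^{2/m}\big(V(p)-\inf\Phi_K\big)>0$$
for all $p$ in a set of positive measure.

**Remark 3.1.** Like [1, Theorem 3.1], these results concern the approximation problems. They do not assert that an outer gradient iteration finds their global minimizers. The constants depend on the instance, on $p$ and on the step-size bounds. The rates refer to problem (1) at the given generic $p$, and need not hold at a prescribed value such as $p=0$.

## 4 Analytical Verification

We give an example of the scope of Theorem 3.1 and then establish its sharpness.

### 4.1 A Follower with Persistent Degeneracy

Take $\mathcal X=[-1,1]$, $\mathcal Y=[-2,2]$, $F=-y$ and $f=y^4/4-y^2/2-xy$. For small $p$, the feasible set of (2) is given by
$$x+b=y^3-(1-c)y,\qquad |x|\le1 .$$
It contains LL local maxima, and degenerate stationary points with $y^2=(1-c)/3$. Hence convexity, the global PL condition and the parametric Morse condition fail for *every* small $p$.

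The solutions of (2) lie near $(1,\bar y)$, where $\bar y^3-\bar y=1$. There $x+b>0$, so the unique positive stationary point is the global LL minimizer. The relaxation is therefore tight, and Theorem 3.1 gives linear convergence to the solution of (1) for generic small $p$.

### 4.2 Sharpness of the Rates

In the following examples $\mathcal Y=[-1,1]$ and the follower is convex, so the relaxation is tight. Write $E_K=V(p)-\min\varphi_K$.

**Proposition 4.1.**

1. Let $\mathcal X=\{0\}$, $F=y$, $f=y^2/2$ and $\alpha_k=1/2$. Then $E_K\ge\frac12(3/8)^K$ whenever $\|p\|\le1/4$.
2. Let $\mathcal X=[-1,1]$, $F=x+2y^{2q}$, $f=x^\ell y$ and $c=0$, with positive integers $q,\ell$ and $\ell$ odd. Then $E_K=\Omega\big(K^{-2q/(2q\ell-1)}\big)$ in each of the following cases:
   - (a) $\ell=q=1$ and $\|(a,b)\|\le1/8$;
   - (b) $\ell=1$, $a=0$ and $|b|\le1/8$;
   - (c) $q=1$ and $p=0$.
3. Let $\mathcal X=\{0\}$, $f=y^2/2$ and $\alpha_k=1/2$. For every positive sequence $\epsilon_K\to0$, there is a continuous $F$ such that $E_K\ge\frac34\epsilon_K$ for all $K$ and all $p$ in a set of positive measure.

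Part 1 rules out superlinear convergence. Case 2(a) attains $K^{-2}$ on an open set of linear terms. Case 2(b), with $q$ large, shows that the exponent $1$ in Theorem 3.1(3) cannot be raised. Case 2(c) shows that no positive exponent is valid for all polynomial instances. Part 3 shows that Assumption 3.2 cannot be dropped.

## 5 Conclusion

For generic definable problems, the IAPTT approximation converges linearly to the stationarity relaxation, and hence to the BLO solution under the tightness hypothesis of [1]. Multiscale probing removes that hypothesis. It keeps the linear rate under local tightness, and in general attains the optimal exponent $2/m$ among $K$-query relaxations.

---

# Appendix

Sections A, B and C prove the results of Sections 3.1, 3.2 and 4, respectively. We write $g=f_{b,c}$ and use the following standard facts [21, 22].

- **(O1)** Sets and maps described by first-order formulas in definable data are definable. In particular, $V$ and $\hat V$ are definable under Assumption 3.2.
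- **(O2)** For each finite $k$, a definable function on $\mathbb R^d$ is $C^k$ on a definable open set whose complement has dimension less than $d$. A definable subset of $\mathbb R^d$ with empty interior has dimension less than $d$, and so does its closure. The boundary of any definable set has dimension less than $d$.
- **(O3)** A definable family of nonempty sets has a definable selection.
- **(O4)** The number of connected components of the sets in a definable family is uniformly bounded.

## A Proof of results in Section 3.1

Put $\beta=1/\overline\alpha-L/2>0$ and $M=1/\underline\alpha+L$. The projection in (3) gives
$$(y_{k-1}-y_k)/\alpha_{k-1}-\nabla_yg(x,y_{k-1})\in\mathcal N_{\mathcal Y}(y_k).$$
Pairing this vector with $y_{k-1}-y_k$ and using the descent lemma, we obtain
$$g(x,y_k)\le g(x,y_{k-1})-\beta s_k^2. \tag{7}$$
Adding $\nabla_yg(x,y_k)$ to the same vector, we obtain a vector $e_k$ with
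$$e_k\in\nabla_yg(x,y_k)+\mathcal N_{\mathcal Y}(y_k),\qquad \|e_k\|\le Ms_k. \tag{8}$$
Thus $(x,y_k)$ is feasible for (2) with LL parameters $(b+e_k,c)$, for every $k\ge1$.

### A.1 Proof of Lemma 3.1

For $\tau=(x,u,r,\delta)$, define
$$A_\tau=\big\{y\in\mathcal Y\cap\mathbb B_r(u):\operatorname{dist}\big(0,\nabla_yg(x,y)+\mathcal N_{\mathcal Y}(y)\big)\le M\delta\big\},\qquad T_\tau=g(x,A_\tau).$$
By (O3), there is a map $\gamma_\tau:T_\tau\to A_\tau$, definable jointly in $(\tau,t)$, with $g(x,\gamma_\tau(t))=t$.

Let $T'_\tau$ be the set of interior points of $T_\tau$ near which $\gamma_\tau$ is $C^1$ and each coordinate of $\gamma_\tau'$ has a constant sign in $\{-,0,+\}$. This set is open, and $T_\tau\setminus T'_\tau$ is finite by (O2). By (O1) and (O4), $T_\tau$ is a union of at most $N_0$ pieces, each a point or a component of $T'_\tau$, with $N_0$ independent of $\tau$.

Let $I$ be a component of $T'_\tau$. Each coordinate of $\gamma_\tau$ is monotone on $I$, so $\int_I\|\gamma_\tau'\|\le2mr$. If $t\in I$ and $v\in\mathcal N_{\mathcal Y}(\gamma_\tau(t))$, then $s\mapsto\langle v,\gamma_\tau(s)\rangle$ is maximal at $t$. Hence $\langle v,\gamma'_\tau(t)\rangle=0$. Differentiating $g(x,\gamma_\tau(t))=t$ and choosing $v$ to attain the distance in the definition of $A_\tau$, we get
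$$1=\langle\nabla_yg(x,\gamma_\tau(t))+v,\gamma_\tau'(t)\rangle\le M\delta\|\gamma'_\tau(t)\|.$$
So $I$ has length at most $2mMr\delta$.

For the indices being counted, the values $g(x,y_k)$ belong to $T_\tau$ by (8). By (7), any two of them differ by at least $\beta\delta^2/4$. Their number is therefore at most $N_0\big(1+8mMr/(\beta\delta)\big)$. ∎

### A.2 Proof of Lemma 3.2

Any solution $w$ at $p$ satisfies $U(a+h,b,c)\le U(p)+\langle h,w\rangle$ for all $h$. Hence $w=\nabla_aU(p)$, which proves uniqueness.

Choose $r$ so that $U$ is $C^2$ on a neighborhood of $\mathbb B_r(a)\times\mathbb B_r((b,c))$. Let $\kappa$ be a Lipschitz constant of $U$ on this product, and set
$$\ell_w(h)=U(a+h,b,c)-U(p)-\langle h,w\rangle,\qquad \Gamma(w)=\max_{\|h\|\le r}\ell_w(h).$$
Let $w$ be feasible for $(b',c')$, and put $e=\|(b'-b,c'-c)\|$. If $e\le r$ and $\|h\|\le r$, then
$$F_a(w)+\langle h,w\rangle\ge U(a+h,b',c')\ge U(a+h,b,c)-\kappa e.$$
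It follows that
$$F_a(w)\ge U(p)+\Gamma(w)-\kappa e. \tag{9}$$
Since $F_a$ and $\Gamma$ are bounded on $\mathcal W$, enlarging $\kappa$ makes (9) valid for $e>r$ too. It remains to bound $\Gamma$ from below in two ways.

First, Taylor's formula gives $\ell_w(h)\ge\langle h,w^*-w\rangle-A\|h\|^2$ for some $A>0$ and all $\|h\|\le r$. Take $h=t(w^*-w)$ with $t=\min\{1/(2A),\,r/(1+\operatorname{diam}\mathcal W)\}$. This gives
$$\Gamma(w)\ge\tfrac t2\|w-w^*\|^2.$$

Second, suppose that $d=\operatorname{dist}(w,\Sigma_r)>0$. In the manner of Ekeland's principle [23], let $\bar h$ maximize $\ell_w(h)-\frac d2\|h\|$ over $\|h\|\le r$. If $\|\bar h\|<r$, then $\ell_w(h)-\ell_w(\bar h)\le\frac d2\|h-\bar h\|$ near $\bar h$, so
$$\|\nabla_aU(a+\bar h,b,c)-w\|=\|\nabla\ell_w(\bar h)\|\le d/2.$$
This contradicts the definition of $d$. Thus $\|\bar h\|=r$, and comparison with $h=0$ gives $\Gamma(w)\ge rd/2$.

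Averaging the two bounds proves (4). The argument is unchanged when $c$ is held fixed. For the last assertion, use only $h=0$ in the derivation of (9). ∎

### A.3 Proof of Lemma 3.3

Let $\Omega$ be a definable open dense set on which $\hat V$ is $C^3$. By Lemma 3.2, the solution of (2) at $p\in\Omega$ is $(\mathsf x(p),\mathsf y(p))$, where $\mathsf x=\nabla_{a_1}\hat V$ and $\mathsf y=\nabla_{a_2}\hat V$.

**Step 1: a Hamilton–Jacobi equation.** The constraint in (2) reads
$$b-cy\in\nabla_yf(x,y)+\mathcal N_{\mathcal Y}(y). \tag{10}$$
So the solution at $p$ remains feasible when $(b,c)$ is replaced by $(b+t\mathsf y(p),c+t)$, for every real $t$. Therefore $t\mapsto\hat V(a,b+t\mathsf y(p),c+t)$ is maximal at $t=0$. This gives
$$\partial_c\hat V+\langle\nabla_{a_2}\hat V,\nabla_b\hat V\rangle=0\qquad\text{on }\Omega. \tag{11}$$

We apply the method of characteristics. In the coordinates $(a_1,a_2,b,c)$, define the vector field $\zeta=(0,\nabla_b\hat V,\mathsf y,1)$. Differentiating (11) gives $\nabla^2\hat V\,\zeta=0$. Thus $\nabla\hat V$, and hence $\zeta$, is constant along the integral curves of $\zeta$, which are therefore straight lines. Consequently, for any $p_0\in\Omega$, all $q$ near $p_0$ and all small $|t|$,
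$$(\mathsf x,\mathsf y)(q+t\zeta(q))=(\mathsf x,\mathsf y)(q). \tag{12}$$

**Step 2: excluding directions that change only $y$.** We claim that the definable set
$$Z=\{p\in\Omega:\ \ker D_a\mathsf x(p)\not\subset\ker D_a\mathsf y(p)\}$$
has empty interior. Suppose that it contains a nonempty open set. Choose a point $p_0=(a_0,b_0,c_0)$ of that set at which the rank of $D_{(a,b)}\mathsf x$ is largest. This rank is then constant near $p_0$. Put
$$P=D_{(a,b)}\mathsf x(p_0),\qquad Q=D_{(a,b)}\mathsf y(p_0),$$
and let $E$ be the projection $(a,b)\mapsto b$.

Let $v\in\ker P$. The constant rank theorem gives a $C^1$ curve $(a(s),b(s))$ through $(a_0,b_0)$, with velocity $v$ at $s=0$, along which $\mathsf x(\cdot,\cdot,c_0)$ is constant. Write $y(s)=\mathsf y(a(s),b(s),c_0)$ and $L_0=L_f+|c_0|$. By (10) and monotonicity of the normal cone,
$$\langle b(s)-b_0,\,y(s)-y(0)\rangle\ge-L_0\|y(s)-y(0)\|^2.$$
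Dividing by $s^2$ and letting $s\to0$, we obtain
$$\langle Ev,Qv\rangle\ge-L_0\|Qv\|^2\qquad\text{for all }v\in\ker P. \tag{13}$$

Next, let $\Psi_t(a,b)$ be the $(a,b)$-part of $q+t\zeta(q)$, where $q=(a,b,c_0)$. Its derivative $D\Psi_t$ at $(a_0,b_0)$ is invertible for small $|t|$, and satisfies $E\,D\Psi_t=E+tQ$.

For small $|t|$, the point $p_t=p_0+t\zeta(p_0)$ lies in $Z$. So there is $h$ with $D_a\mathsf x(p_t)h=0$ and $D_a\mathsf y(p_t)h\ne0$. Put $v=(D\Psi_t)^{-1}(h,0)$. Then $(E+tQ)v=0$, and differentiating (12) in the direction $(v,0)$ gives $Pv=0$ and $Qv\ne0$. Hence the inclusion
$$\ker\begin{pmatrix}P\\E\\Q\end{pmatrix}\subset\ker\begin{pmatrix}P\\E+tQ\end{pmatrix}$$
is strict for all small $|t|$.

Let $R$ be the rank of the matrix on the left. All minors of order $R$ of the matrix on the right are polynomials in $t$ that vanish on an interval. They vanish identically, so the inclusion is strict for **every** real $t$.

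Now take $t>L_0$ and a vector $v$ in the right kernel but not the left one. Then $Pv=0$ and $Ev=-tQv$, and necessarily $Qv\ne0$. This contradicts (13) and proves the claim.

**Step 3: the Lipschitz graph.** Remove from $\Omega$ the closure of $Z$ and the boundaries of the finitely many sets $\{p\in\Omega:\operatorname{rank}D_a\mathsf x(p)=i\}$. By (O2), the remaining $p$ are generic. Near such a point, $D_a\mathsf x$ has constant rank and $\ker D_a\mathsf x\subset\ker D_a\mathsf y$.

Fix $b$ and $c$. The constant rank theorem gives $C^1$ coordinates $(t',t'')$ near $a$, ranging over a product of balls, and a $C^1$ chart near $\mathsf x(p)$, in which $\mathsf x$ becomes $(t',t'')\mapsto(t',0)$. The kernel inclusion gives $\partial\mathsf y/\partial t''=0$. Thus $\mathsf y$ depends only on $t'$, and so $\mathsf y=\Upsilon(\mathsf x)$ for a $C^1$ map $\Upsilon$ defined near $\mathsf x(p)$. Since $\Upsilon$ is locally Lipschitz, the conclusion holds for small $r$. ∎

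### A.4 Proof of Theorem 3.1

By (O2), the relevant version of Lemma 3.2 applies generically in each part. In part 1 we also require the conclusion of Lemma 3.3, and take $r$ small enough for both lemmas.

Fix $K$ and $(x,z)$, and write $w_k=(x,y_k)$. In parts 1 and 2, put
$$d_k=\|w_k-w^*\|^2+\operatorname{dist}(w_k,\Sigma_r).$$
In part 3, put $d_k=0$ and $\mu=1$. By (4) and (8),
$$\varphi_K(x,z)-\hat V(p)\ge\mu d_k-\kappa Ms_k\qquad(1\le k\le K). \tag{14}$$

Let $A=2\kappa M/\mu$. If $d_k\ge As_k$ for some $k$, the right side of (14) is at least $\mu d_k/2$. The conclusion then holds with $\mu/2$ in place of $\mu$. We may therefore assume that
$$d_k<As_k\qquad(1\le k\le K).$$
In particular, $s:=\min_{1\le k\le K}s_k>0$.

Put $\delta_j=2^{-j}D$ and $I_j=\{1\le k\le K:\delta_j/2<s_k\le\delta_j\}$ for $j\ge0$. These sets partition $\{1,\dots,K\}$, and $I_j$ is empty unless $\delta_j\ge s$. We claim that $\{y_k:k\in I_j\}$ lies in a ball of radius $C_1\delta_j^\nu$, with $\nu=1,\frac12,0$ in parts 1, 2, 3, respectively.

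- In part 3, take a ball of radius $D$ containing $\mathcal Y$.
- In part 2, use $\|y_k-y^*\|^2\le d_k<A\delta_j$.
- In part 1, choose $(x_k',y_k')\in\Sigma_r$ within distance $A\delta_j$ of $w_k$. All the points $w_k$ have the same first component, so $\|x'_k-x'_l\|\le2A\delta_j$ for $k,l\in I_j$. Lemma 3.3 then gives $\|y_k-y_l\|\le2(1+H)A\delta_j$.

Lemma 3.1 and $\delta_j\le D$ now give $|I_j|\le C_2\delta_j^{\nu-1}$. Summing over the indices $j$ with $\delta_j\ge s$, we obtain, in the three parts,
$$K\le C_3\big(1+\log_2(D/s)\big),\qquad K\le C_3s^{-1/2},\qquad K\le C_3s^{-1}.$$
The constants do not depend on $K,x,z$. Hence, respectively,
$$s\le2D\,2^{-K/C_3},\qquad s\le C_3^2K^{-2},\qquad s\le C_3K^{-1}.$$
Applying (14) at an index with $s_k=s$ completes the proof. ∎

## B Proof of results in Section 3.2

### B.1 Proof of Lemma 3.4

Let $j\in\{0,\dots,J\}$ be the largest index with $\|v-z\|\le2^{-j}D$. Then $2^{-j}D\le\max\{2\|v-z\|,2^{-J}D\}$. Rounding the coordinates of $v-z$ gives $\xi\in\Xi_K$ with $\|z+\xi-v\|\le\sqrt m\,2^{-j}D/(2N)$. Since the projection is nonexpansive,
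$$\|u_\xi-v\|^2\le\frac m{N^2}\big(\|v-z\|^2+4^{-J}D^2\big).$$
The point $u_\xi^+$ minimizes over $\mathcal Y$ the model
$$q(y)=g(x,u_\xi)+\langle\nabla_yg(x,u_\xi),y-u_\xi\rangle+\tfrac L2\|y-u_\xi\|^2.$$
On $\mathcal Y$ we have $g(x,y)\le q(y)\le g(x,y)+L\|y-u_\xi\|^2$. Hence $g(x,u_\xi^+)\le g(x,v)+L\|u_\xi-v\|^2$. Combining this with $g(x,z)\le G_K(x,z)+g(x,u_\xi^+)$ proves the lemma. ∎

### B.2 Proof of Theorem 3.2

**Part 1.** We prove a slightly stronger statement.

*Claim.* Suppose that $K_i\to\infty$, $0\le k_i\le K_i$ and $\limsup_i\psi_{K_i}(x_i,z_i)\le V(p)$. Then every limit point of $(x_i,y_{k_i}(x_i,z_i))$ solves (1).

Since $F_a$ is bounded and $\lambda_{K_i}\to\infty$, we have $G_{K_i}(x_i,z_i)\to0$. Also $\eta_{K_i}\to0$. By (7) and Lemma 3.4, every $v\in\mathcal Y$ satisfies
$$g(x_i,y_{k_i})\le g(x_i,z_i)\le g(x_i,v)+o(1).$$
So every limit point is feasible for (1). Its UL value is at most $V(p)$, because $F_a(x_i,y_{k_i})\le\psi_{K_i}(x_i,z_i)$. This proves the claim.

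Apply the claim to minimizers, with $k_i=0$. Their limit points solve (1), so $F_a(x_K,z_K)\to V(p)$ by compactness. Since $F_a(x_K,z_K)\le\min\psi_K\le V(p)$, the optimal values converge.

For the other two parts, restrict to those $p$ near which $V$ is $C^2$. Lemma 3.2 gives uniqueness of $w^*$ and inequality (4) with $U=V$. Put $A=1+V(p)-\min_{\mathcal W}F_a$.

**Part 2.** Decrease $\mu$ so that $\mu(\operatorname{diam}\mathcal X)^2\le1$. If $\lambda_KG_K(x,z)>A$, then $\psi_K(x,z)>V(p)+1$ and (6) holds.

Otherwise, let $\bar y$ be a global minimizer of $g(x,\cdot)+2\eta_K\|\cdot-z\|^2$ on $\mathcal Y$. By Lemma 3.4,
$$2\eta_K\|\bar y-z\|^2\le g(x,z)-g(x,\bar y)\le A/\lambda_K+\eta_K\big(\|\bar y-z\|^2+4^{-J}D^2\big).$$
Since $\lambda_K\eta_K=4^JmL$ and $2^{-J}\le K^{-2}$, this gives $\|\bar y-z\|\le C_1K^{-2}$.

Expanding the square shows that $(x,\bar y)$ is feasible for (1) with LL parameters $(b+4\eta_Kz,\ c+4\eta_K)$. The Lipschitz property of $F_a(x,\cdot)$ and (4) give
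$$\psi_K(x,z)\ge F_a(x,z)\ge F_a(x,\bar y)-C_2K^{-2}\ge V(p)+\mu\|x-x^*\|^2-C_3\eta_K-C_2K^{-2}.$$
Finally, $\eta_K\le mL(J/K)^{2/m}$, which proves (6).

**Part 3.** Consider the countably many definable objectives $\tilde F=F+j\operatorname{dist}(\cdot,\mathcal B)$, where $j\in\mathbb N$ and $\mathcal B$ is a closed ball with rational center and radius. For almost every $p$, Theorem 3.1(1) applies to all the pairs $(\tilde F,f)$. Fix such a $p$.

By hypothesis, $w^*$ minimizes $F_a$ over the feasible points of (2) in some ball $\mathbb B_r(w^*)$. Choose $\mathcal B\subset\mathbb B_{r/2}(w^*)$ with $w^*$ in its interior, and choose $j\ge2A/r$. Outside $\mathbb B_r(w^*)$ we then have $\tilde F_a>V(p)$. So $w^*$ globally solves the relaxation for $(\tilde F,f)$, with value $V(p)$. By (5), the IAPTT objective of this pair satisfies
$$\tilde\varphi_K(x,z)\ge V(p)+\mu\|x-x^*\|^2-C\rho^K.$$

By the claim and the uniqueness of $w^*$, there are $K_0$ and $\tau>0$ with the following property. If $K\ge K_0$ and $\psi_K(x,z)\le V(p)+\tau$, then $(x,y_k)\in\mathcal B$ for all $k\le K$. For such points $\psi_K\ge\varphi_K=\tilde\varphi_K$, and the desired bound follows.

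Points with $\psi_K(x,z)>V(p)+\tau$ are covered by decreasing $\mu$. The finitely many $K<K_0$ are covered by increasing $C$. ∎

### B.3 Proof of Theorem 3.3

We adapt the hidden-bump argument for global optimization [24]. The construction must survive all small perturbations $p$, and a single instance must work for infinitely many $K$.

**Step 1: the instances.** Let $\mathcal Y$ be the unit ball of $\mathbb R^m$. Write $x=(x_0,x_1,t)\in\mathbb R^m\times\mathbb R\times\mathbb R$, and set
$$\mathcal X=\{\|x_0\|\le1,\ |x_1|\le1,\ 0\le t\le\tfrac1{16}\},\qquad F=x_1-t/8+10\|y\|.$$
Let $\chi(u)=\max\{1-\|u\|^2,0\}^2$. Its gradient is $8$-Lipschitz and has norm at most $2$. For $\theta$ in the shell $\Theta=\{1\le\|\theta\|\le2\}\subset\mathbb R^m$, define
$$B_\theta(t,y)=t^2\chi\big((y-\sqrt t\,\theta)/t\big)\quad(t>0),\qquad B_\theta(t,y)=0\quad(t\le0),$$
$$f^\circ=\langle x_0,y\rangle+\tfrac{x_1}2\|y\|^2,\qquad f^\theta=f^\circ-B_\theta .$$
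We have $0\le B_\theta\le t^2$ and $\|\nabla_yB_\theta\|\le2|t|$. Moreover, $\partial_tB_\theta=O(\sqrt t)$ uniformly in $y$ as $t\downarrow0$. Thus $f^\circ$ and $f^\theta$ are $C^1$ and semi-algebraic, and they satisfy Assumption 3.1 with $L_f=9$.

**Step 2: the optimal value.** Let $\Pi=\{\|p\|\le1/32\}$, and let $w^\circ$ be the point with $x=(b,-c,0)$ and $y=0$. We show that $V(p)=F_a(w^\circ)$ for every $f^\theta$ and every $p\in\Pi$.

With $u_0=x_0-b$ and $u_1=x_1+c$, the LL objective is
$$g(x,y)=\langle u_0,y\rangle+\tfrac{u_1}2\|y\|^2-B_\theta(t,y).$$
It vanishes identically when $x=(b,-c,0)$, so $w^\circ$ is feasible. For any feasible $w=(x,y)$,
$$F_a(w)-F_a(w^\circ)\ge R:=u_1-\tfrac1{32}(|u_1|+\|u_0\|)-\tfrac5{32}t+9\|y\|.$$
If $\|y\|\ge1/4$, then $R>0$, since $|u_1|,\|u_0\|\le33/32$.

Suppose that $\|y\|<1/4$. Stationarity gives $u_0=\nabla_yB_\theta(t,y)-u_1y$. Hence $\|u_0\|\le2t+|u_1|$ and
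$$R\ge u_1-\tfrac1{16}|u_1|-\tfrac7{32}t+9\|y\|.$$
For a vector $d$ of norm $1/2$, optimality gives $g(x,y+d)+g(x,y-d)\ge2g(x,y)$. It follows that $u_1\ge-8t^2\ge-t/2$. Two cases remain.

- If $\|y\|\ge\sqrt t/2$, then $\|y\|\ge2t$, and $R\ge-\frac34t+18t\ge0$.
- If $\|y\|<\sqrt t/2$, then $B_\theta(t,\cdot)$ vanishes near $y$. So for all $v\in\mathcal Y$,
$$0\le g(x,v)-g(x,y)=\tfrac{u_1}2\|v-y\|^2-B_\theta(t,v).$$
Taking $v=\sqrt t\,\theta$, for which $\|v-y\|\le\frac52\sqrt t$, gives $u_1\ge8t/25$. Hence $R\ge\frac3{10}t-\frac7{32}t\ge0$.

**Step 3: the queries miss the bump.** Put $t_K=K^{-2/m}/16$. Run the $K$-query relaxation on $f^\circ$, with $x=(b,-c,t_K)$ and $z=0$. The LL objective is identically zero, so $z$ is an LL solution. The output is therefore at most
$$F_a(x,0)\le F_a(w^\circ)-\tfrac3{32}t_K.$$

A query $(x,u)$ receives the same answer from $f^\theta$ and $f^\circ$ unless $\theta\in\mathbb B_{\sqrt{t_K}}(u/\sqrt{t_K})$. The total volume of these balls, over all queries, is at most $Kt_K^{m/2}=4^{-m}$ times that of the unit ball. This is at most a quarter of the volume of $\Theta$.

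Let $A_K\subset\Theta\times\Pi$ be the Borel set of pairs for which $\theta$ avoids all these balls. Its relative measure is at least $3/4$. For $(\theta,p)\in A_K$, the runs on $f^\theta$ and $f^\circ$ coincide. By Step 2, the instance $f^\theta$ then satisfies
$$V(p)-\inf\Phi_K\ge\tfrac3{512}K^{-2/m}.$$
The set $\bigcap_{K_0}\bigcup_{K\ge K_0}A_K$ also has relative measure at least $3/4$. By Fubini's theorem, its section at some $\theta$ has positive measure. The function $f=f^\theta$ has the required property. ∎

## C Proof of results in Section 4

### C.1 Proof of Proposition 4.1

In parts 1 and 3, take $|b|,|c|\le1/4$. The LL solution is $y^*=b/(1+c)\in[-\frac13,\frac13]$, and
$$y_k=y^*+\sigma^k(z-y^*),\qquad \sigma=(1-c)/2\in[\tfrac38,\tfrac58]. \tag{15}$$

**Part 1.** With $z=-1$, we have $y_k\le y^*-\frac23(3/8)^K$ for all $k\le K$. The slope of $F_a$ in $y$ is at least $3/4$, which gives the bound.

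**Part 2.** In all three cases $g(x,y)=(x-b)^\ell y$. A feasible point with $x\ne b$ has $|y|=1$, and so $F_a\ge3/4$ there. At $x=b$ every $y$ is feasible. The best choice is $y^*=-a_2/4$, whose value is at most $9/64$. Thus $(b,y^*)$ solves (1), and
$$F_a(x,y)-V(p)=(1+a_1)(x-b)+2(y-y^*)^{2q}.$$
Take $x=b-\epsilon$ and $z=y^*$. Then $|y_k-y^*|\le K\overline\alpha\epsilon^\ell$ for $k\le K$, so
$$\varphi_K(x,z)-V(p)\le-\tfrac78\epsilon+2(K\overline\alpha)^{2q}\epsilon^{2q\ell}.$$
Choose $\epsilon^{2q\ell-1}=\frac14(K\overline\alpha)^{-2q}$. For large $K$ we have $x\in\mathcal X$, and we obtain $E_K\ge3\epsilon/8$.

**Part 3.** Fix an open dense set $O\subset\mathbb R$ of measure at most $1/10$. For each $K$ and each $(b,c)\in[-\frac14,\frac14]^2$, formula (15) shows that the initial points with $y_1,\dots,y_K\in O$ form an open dense subset of $\mathcal Y$. Choose one with $|z-y^*|<\epsilon_K$. The same $z$ has both properties on a compact neighborhood of $(b,c)$ in the square.

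Finitely many such neighborhoods cover the square. Hence there is a compact set $O_K\subset O$ such that every $(b,c)$ admits a $z$ with $|z-y^*|<\epsilon_K$ and $y_1,\dots,y_K\in O_K$.

Let $\phi_K:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $O_K$ and to $0$ outside $O$. Set
$$F(0,y)=-\sup_K\epsilon_K\phi_K(y).$$
This function is continuous because $\epsilon_K\to0$.

Suppose that $y^*\notin O$ and $\|a\|\le1/4$. Then $V(p)=a_2y^*$, while along the chosen trajectory
$$F_a(0,y_k)\le-\epsilon_K+a_2y^*+\epsilon_K/4.$$
Thus $E_K\ge\frac34\epsilon_K$ for all $K$. Finally, for each $|c|\le1/4$, the condition $y^*\notin O$ holds for a set of $b\in[-\frac14,\frac14]$ of measure at least $\frac12-\frac18$. These parameters $p$ therefore form a set of positive measure. ∎
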